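# Time-Dependent Pricing of Long Transfers in a Fixed Inter-Datacenter Network: An Approximation Scheme and Its Limits

Claude

*Autonomous unpublished manuscript*

***Abstract*—An inter-datacenter network has few links, but it is sold over many time slots, and a transfer may last for any number of them. We study revenue maximization when the provider sets a price for every link in every slot and links have no capacity constraints. Demands are non-increasing functions of price that are constant below $1$ and vanish above $\bar p$. For every fixed network and every fixed $\epsilon>0$, we give a $(1+\epsilon)$-approximation pricing scheme whose running time is polynomial in the input size and in $\bar p$, with no bound on the durations of transfers. For unit-rate users with arbitrary budgets, this is a polynomial-time approximation scheme, and it extends the one for the highway problem from a single link to every fixed network. We then show that the dependence on $\bar p$ is nearly the best possible. With step demands given in binary, approximation within some constant factor is NP-hard already on two links in series. Under the Exponential Time Hypothesis, that factor cannot be achieved in time $2^{(\log\bar p)^{1-\delta}}$ times a polynomial, for any $\delta>0$.**

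## I. Introduction

The wide area networks that connect data centers are small graphs that change slowly. For example, the topology of Google's B4 [2] used in [1] has 19 links. The pricing problem is large because of time. A provider that quotes prices every five minutes has thousands of slots to price each month, and a request may occupy anything from one slot to the whole horizon.

Zheng, Srikant and Chen [1] formulated the provider's problem as item pricing over links and slots. Such prices are envy-free, and users gain nothing by splitting a request in space or in time. They gave a $(1+\epsilon)$-approximation for a general network with one slot, in time exponential in the number of links. They gave another for a single link with many slots, in time exponential in the longest duration. The first dependence is polynomial for a fixed network, but the second excludes long transfers.

This leaves open whether near-optimal time-dependent prices can be computed for a fixed network. For one link, the question is the highway problem, whose approximation scheme [3] recursively cuts the horizon into parts of equal total price. With two links, each link calls for its own cuts, and users of both links tie the two families of cuts together. We show that this difficulty is real, and we determine its computational cost almost exactly.

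Our contributions are as follows.

- For every fixed network and fixed $\epsilon$, we give a $(1+\epsilon)$-approximation for arbitrary durations, in time $(T\bar p)^{O(1)}$ times a polynomial in the input size (Theorem 1). Here $T$ is the number of slots and $[1,\bar p]$ is the range of prices over which demands vary. Each user answers $O(1+\epsilon^{-1}\log\bar p)$ demand queries and may have several admissible routes.
- For unit-rate users with arbitrary budgets, we obtain a polynomial-time approximation scheme (PTAS) on every fixed network (Corollary 1).
- The schemes of [1] are polynomial in $\log\bar p$. For long transfers, no approximation scheme has this property unless P = NP, even on two links with step demands. Under the Exponential Time Hypothesis (ETH), our dependence $2^{O(\log\bar p)}$ cannot be lowered to $2^{(\log\bar p)^{1-\delta}}$ (Theorem 2).

The scheme scans the horizon while remembering, on average, a constant number of bits for each scale of prices. So little memory suffices because the revenue that the scheme fails to recognize can be charged to the revenue of other, very low, prices. The lower bound uses the different scales as wires, and routes a hard constraint system through two links.

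## II. Related Work

Guruswami *et al.* [4] introduced envy-free item pricing for single-minded buyers and gave a logarithmic approximation. Its restriction to intervals of a line, the highway problem, is strongly NP-hard [5]. It received a logarithmic approximation [6], a quasi-polynomial scheme [7], a sublogarithmic approximation that also covers trees [8], and finally the PTAS of Grandoni and Rothvoß [3]. Later work added capacities without envy-freeness [9] and treated cactus graphs [10].

In these network problems a user buys a path, whereas here she buys the product of a route and an interval. For unit-rate users with one route each, applying [3] to the best single link gives a ratio of $1+\epsilon$ times the number of links. We know of no earlier PTAS for two links. Time-dependent pricing between data centers has also been studied with welfare as the objective [11].

Our scheme borrows geometric price profiles from [7], shifting from [12], and high-degree decompositions and random zeroing of prices from [6], [8]. The new ingredients are a short code for the profiles and a global bound on its error.

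Our lower bound uses Dinur's gap amplification [13], short probabilistically checkable proofs [13], [14], and the monotone expanders of Bourgain and Yehudayoff [15]. It also uses routing of constraints [16], cyclically symmetric expanders [17], local decoding of Reed–Muller codes, and the conflict graph of [18]. The compatibility of replacement products with monotone maps comes from Dvir and Wigderson [19], and linear layouts of monotone expanders were studied in [20].

## III. Preliminaries

### A. System Model

**A Network Provider:** The network has a set $E$ of links without capacity constraints, and time consists of slots $1,\dots,T$. The provider chooses a non-negative price matrix $\boldsymbol P=(p_{e,t})$.

**Network Users:** Each of $N$ users has an interval $I_i$ of slots and a non-empty set $R_i$ of admissible routes, where a route is a non-empty set of links. We call $R_i$ her *service*. The number $k$ of distinct services is bounded in terms of $|E|$. The single-minded users of [1] have $|R_i|=1$.

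**Charge:** In each slot a user takes her cheapest admissible route. The unit price of service $R$ over a set $X$ of slots is
$$q_R(X)=\sum_{t\in X}\ \min_{r\in R}\sum_{e\in r}p_{e,t}.$$
Any non-negative slot prices for *one* service can be realized by giving all links a common price in each slot.

**Demand:** At unit price $p$, user $i$ transmits at rate $D_i(p)$. The provider learns $D_i(p)$ by a query. Answers are rational, and their lengths count toward the input size.

**Assumption 1.** *Each $D_i$ is finite, non-negative and non-increasing. It is constant on $[0,1]$ and zero on $(\bar p,\infty)$.*

In [1], the price range is written as constraints $1\le p_i\le\bar p$ on the users' unit prices. We treat it as a property of the demands, so the provider may price a user out. Our scheme does not enforce those constraints. Our lower bound holds with or without them.

A *step user* with budget $b_i$ and rate $d_i$ demands $d_i$ if $p\le b_i$, and nothing otherwise. Her *value* is $v_i=b_id_i$.

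### B. Problem Formulation

**Problem:** *Time-Dependent Item Pricing*

**Objective:** Maximize $L(\boldsymbol P)=\sum_i p_iD_i(p_i)$

**Subject to:** $p_i=q_{R_i}(I_i)$ for all $i$, and $\boldsymbol P\ge0$.

We write $OPT$ for the supremum of $L$.

**Definition 1.** *A pricing scheme is an $\alpha$-approximation if it always returns prices with revenue at least $OPT/\alpha$.*

## IV. A Pricing Scheme for Fixed Networks

Fix the network and a rational $\epsilon\le1/10$. Constants in $O(\epsilon)$ are absolute. Other hidden constants in this section may depend on $|E|$ and $\epsilon$.

We first discretize the instance and align the requests with a hierarchy of intervals. We then define a credit that approximates revenue, and maximize it by dynamic programming.

### A. Discretization

Let $\tau_j=(1+\epsilon)^j$ for $j\ge0$. Query every user at each $\tau_j\le\bar p$, and replace her by step users with budgets $\tau_j$ and rates $D_i(\tau_j)-D_i(\tau_{j+1})$. Their total demand $\tilde D_i$ satisfies
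$$\tilde D_i(p)\le D_i(p)\le\tilde D_i\big(p/(1+\epsilon)\big).$$
The replacement therefore loses a factor of at most $1+\epsilon$. From now on all users are step users with positive rates.

Capping link prices at $\bar p$ loses nothing. The constant matrix with entries $1/(|E|T)$ earns at least $\sum_id_i/(|E|T)$. Hence rounding link prices down to multiples of $\epsilon/(|E|T)^2$ loses at most $\epsilon\,OPT$. We take this quantity as the unit of money, and call a capped and rounded matrix *integral*.

Let $K=B^4$ and $h=B^2$, where $B$ is the least positive integer such that $\tau_K$ exceeds the sum of the entries of every integral matrix and
$$K\ge2+\log_2(3T\bar p),\qquad B\ge12k^2/\epsilon,\qquad \tau_h\ge\max(K,2/\epsilon). \tag{1}$$
Then $K=O(\log(2T\bar p))$, so we may spend time $2^{O(K)}$.

**Lemma 1.** $\sum_iv_i\le2kK^2\,OPT$.

*Proof.* Arrange the slots in a balanced binary search tree. Group users by service, by budget up to a factor of two, and by the least depth of a slot in their interval. There are at most $kK^2$ groups. Each user's interval contains exactly one slot of her group's depth. Charging the group's smallest budget on every slot of that depth earns at least half of the group's value. ∎

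### B. Aligning the Requests

Give every slot weight $\sum_iv_i/T$, and add $v_i$ at each of the two endpoints of each $I_i$. The total weight is $\Omega=3\sum_iv_i$. Lay the slots in order on $[0,\Omega)$, as half-open segments whose lengths are their weights. The *rank* of a slot is the least $d\ge1$ such that its segment contains a multiple of $\Omega/B^d$. Ranks are at most $K$.

A *block of depth $d$* is a maximal run of slots of rank greater than $d$. There are at most $B^d$ such blocks, each of weight at most $\Omega/B^d$. A block of depth $d$ has at most $B$ slots of rank $d+1$, called its *posts*. Removing the posts leaves its *children*, which are blocks of depth $d+1$. A user's *home* is the deepest block containing her interval. Her interval contains a post of her home.

Let $H=\lceil17/\epsilon\rceil$ and choose an offset $a\in\{0,\dots,H-1\}$. The *cut depths* are $0$ and the positive integers congruent to $a$ modulo $H$. Write $d^+$ for the least cut depth greater than $d$. For a block $J$ of depth $d$:

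- its *stops* are its slots of rank at most $d^+$, of which there are at most $B^H$;
- its *atoms* are the blocks of depth $d^+$ inside it.

The stops and atoms partition $J$.

Discard every user whose home has a depth $d$ with $d^+-d\le17$. For each remaining user, let $I_i'$ run from the first to the last stop of her home that lies in $I_i$. These intervals define the *aligned instance*, with revenue $L'$ and optimum $OPT'$.

**Lemma 2.** *For every integral matrix, the retained users with $q_{R_i}(I_i)>(1+\epsilon)q_{R_i}(I_i')$ have total value at most $\epsilon\,OPT$. For some offset, $OPT'\ge(1-O(\epsilon))OPT$.*

*Proof.* Consider such a user, with a home of depth $d$. Trimming does not affect the part of her interval from her first post to her last. On one side, therefore, the price of the remaining part drops from $\sigma$ to $\sigma'$, where $\sigma>(1+\epsilon)\sigma'$. Both are integers, so $\sigma'<\tau_j\le\sigma$ for some $j<K$.

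This part lies in a child of her home. Accumulate her service's price across that child, moving away from the post. The slot at which the sum first reaches $\tau_j$ was trimmed, so it lies in the atom containing her original endpoint.

That atom is determined by the child, the direction, the service and $j$. Its weight is at most $\Omega/B^{d+18}$. Summing over the depths and using Lemma 1, the total value is at most
$$\sum_{d<K}B^{d+1}\cdot2kK\cdot\frac{\Omega}{B^{d+18}}\le\frac{12k^2K^4}{B^{17}}\,OPT\le\epsilon\,OPT.$$

Each user is discarded for at most an $\epsilon$ fraction of the offsets. Averaging over the offsets and applying the first claim to a best integral matrix proves the second claim. ∎

### C. Sketching the Prices

Fix an integral matrix and a block $J$. The *level* of an integer $s\ge0$ is the least $j$ with $s<\tau_j$. Level $0$ means that $s=0$, and any other level determines $s$ within a factor of $1+\epsilon$.

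**Arms:** For each post $z$ of $J$ and each service $R$, the *left arm* is the child that ends just before $z$. The *right arm* is the child that begins just after $z$. Either may be empty.

Number the stops of $J$ in an arm $1,\dots,m$, moving away from $z$, and give $z$ position $0$. Let $\sigma(x)$ be the price of $R$ from $z$, exclusive, to position $x$, inclusive. Define
$$y_j=\max\{x\in\{0,\dots,m\}:\sigma(x)<\tau_j\}.$$
Thus $\sigma(x)<\tau_j$ exactly when $x\le y_j$.

The price of an aligned user with home $J$ has three parts. The *middle part* covers her first post, her last post and everything between them. The other two are values $\sigma(x)$ at her endpoints, in the left arm of her first post and the right arm of her last post.

**Outline:** Let $j^*$ be the level of $\sigma(m)$. A level $j$ is *pinned* in the arm if $h$ divides $j$ or $j+3h\ge j^*$. Otherwise it is *free*. Every free level satisfies
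$$\tau_{j+3h}\le\sigma(m). \tag{2}$$

The *outline* of $J$ records the following:

- for each arm, $j^*$ and the positions $y_j$ at pinned levels $j<j^*$ (for $j\ge j^*$ we have $y_j=m$);
- for each service, the level of the price of each post and of each child.

The outline takes $O(B(K/h+h)\log B)=O(K)$ bits. It gives every user with home $J$ an upper estimate $U_i$ such that
$$q_{R_i}(I_i')\le U_i\le\tau_h\,q_{R_i}(I_i'). \tag{3}$$

**Codes:** Recording $y_j$ exactly at all free levels would take $\Theta(K\log K)$ bits, which is too many. We record these positions only as accurately as the users require.

For a set $X$ of positions in an arm, let $w_j(X)$ be $\tau_j$ times the total rate of the users who have home $J$, use this arm with their endpoint in $X$, and satisfy
$$\tau_j\le2b_i\qquad\text{and}\qquad U_i\le\tau_{j+2h}. \tag{4}$$
The functions $w_j$ are determined by the outline.

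A *band* is a non-empty set consisting of the free levels between two consecutive multiples $g$ and $g+h$ of $h$. It has the form $\{g+1,\dots,g'\}$. Its *potential* is
$$\Lambda=\max\Big\{\sum_{j=g+1}^{g'}w_j\big((a_{j-1},a_j]\big)\ :\ y_g=a_g\le a_{g+1}\le\dots\le a_{g'}\le y_{g+h}\Big\}. \tag{5}$$
The potential can be computed from the outline as a longest path. Set $\eta=\epsilon^2/(32kH)$.

**Lemma 3.** *Each band has a code of $O(h)$ bits that, together with the outline, determines brackets $a_j\le y_j\le a_j^+$ for all its levels, with*
$$\sum_jw_j\big((a_j,a_j^+]\big)\le\eta\Lambda.$$

*Proof.* If $\Lambda=0$, every $w_j$ in the band vanishes on $(y_g,y_{g+h}]$. We then use the empty code and the brackets $[y_g,y_{g+h}]$.

Otherwise put $u=\eta\Lambda/h$ and $a_g=y_g$. For successive levels $j$, record
$$n_j=\big\lfloor w_j\big((a_{j-1},y_j]\big)/u\big\rfloor.$$
Let $a_j$ and $a_j^+$ be the least and greatest positions $x\in[a_{j-1},y_{g+h}]$ with $\lfloor w_j((a_{j-1},x])/u\rfloor=n_j$. Inductively $a_{j-1}\le y_{j-1}\le y_j$, so $y_j$ is one of these positions. Moreover $w_j((a_j,a_j^+])<u$, which gives the stated bound.

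The sequence $(a_j)$ is feasible in (5). Hence $u\sum_jn_j\le\Lambda$, that is, $\sum_jn_j\le h/\eta$. Writing the $n_j$ in unary takes $O(h)$ bits. ∎

The *sketch* of $J$ consists of its outline and its codes. It tells us whether $\sigma(x)<\tau_j$, unless $j$ is free and $x\in(a_j,a_j^+]$. In that case we call $x$ *doubtful* at level $j$.

### D. Revenue Guarantee of the Sketch

The next lemma is the main step. A separate bound for each depth would lose a factor equal to the number of depths. Conditions (2) and (4) let us collect the potentials at many depths with one price matrix.

**Lemma 4.** *For every integral matrix, the potentials of all bands, in all arms of all blocks, sum to at most $32kH\cdot OPT'$.*

*Proof.* Divide the arms into $2kH$ families by service, by side, and by the depth of their block modulo $H$. It suffices to bound the total for one family by $16\,OPT'$. By symmetry, consider left arms, and let $R$ be the service.

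In each arm, take maximizers of (5) for all bands. They give disjoint intervals $X_j$ of positions, ordered by $j$, and $\sum_jw_j(X_j)$ is the arm's total potential. Place non-negative *charges* on the first positions of the non-empty $X_j$, so that the accumulated charge equals $\tau_j$ throughout $X_j$. By (2), the total charge in the arm is at most $1/\tau_{3h}$ times the original price of the arm.

Activate each arm of the family independently with probability $1/2$. Choose new prices under which the price of $R$ in each slot is one quarter of the active charge there.

Consider a user $i$ counted in $w_j(X_j)$, with home $J$ of depth $d$. With probability at least $1/4$, her own left arm is active and no active arm of $J$ lies on the child containing her right endpoint. In this event her own arm contributes a charge of exactly $\tau_j$ to $I_i'$.

Every other active arm that contributes to $I_i'$ is contained in $I_i'$, for the following reasons.

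- An arm of $J$ that meets $I_i'$ and contains neither endpoint lies inside $I_i'$.
- A proper ancestor of $J$ in the family has depth at most $d-H$. Its stops have rank at most $d$, so none lies in $J$.
- A proper descendant of $J$ in the family has depth at least $d+H\ge d^+$, so it lies in an atom of $J$. An atom that meets $I_i'$ lies inside $I_i'$.

The family's arms at any one depth are disjoint, and there are at most $K$ depths. By (3), (4) and (1), these other arms contribute at most
$$\frac{K\,q_R(I_i')}{\tau_{3h}}\le\frac{K\,\tau_{j+2h}}{\tau_{3h}}\le\tau_j,$$
where $q_R$ refers to the original matrix.

Her new price thus lies in $[\tau_j/4,\tau_j/2]$, and she buys because $\tau_j\le2b_i$. Her expected payment is at least $d_i\tau_j/16$. Each user is counted at most once in the family, and the expected revenue is at most $OPT'$. ∎

**Credit:** We now estimate each aligned user's price from the sketch of her home. The outline gives lower and upper estimates of her middle part, within a factor of $1+\epsilon$ of each other. Let $M_i$ be the lower one.

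In each of her two arms, call a level $j$ *usable* if it is pinned or $\tau_j\ge\epsilon M_i$. At her endpoint $x$, use the following estimates.

- The lower estimate is the largest usable $\tau_j$ for which the sketch shows $\sigma(x)\ge\tau_j$, or zero if there is none.
- The upper estimate is the least usable $\tau_j$ for which the sketch shows $\sigma(x)<\tau_j$. It is replaced by zero when $j=0$.

Adding the three parts gives $\ell_i\le q_{R_i}(I_i')\le u_i$. Her *credit* is $d_i\ell_i$ if $u_i\le(1+9\epsilon)b_i$, and zero otherwise.

**Lemma 5.** *The total credit of an integral matrix $\boldsymbol P$ is at least $(1-9\epsilon)L'(\boldsymbol P)-\epsilon\,OPT'$.*

*Proof.* Consider an aligned user who buys at a price $\pi>0$. Call $j$ *relevant* if $\epsilon\pi\le\tau_j\le2\pi$. Relevant levels are usable, since $M_i\le\pi$.

Suppose that neither of her endpoints is doubtful at a relevant level. Let $\sigma$ be the value at one endpoint. There are three cases.

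- If $\sigma=0$, both estimates are zero, because level $0$ is pinned.
- If $\sigma\ge2\epsilon\pi$, the two consecutive thresholds enclosing $\sigma$ are relevant. The estimates differ by at most $\epsilon\pi$.
- If $1\le\sigma<2\epsilon\pi$, the least $\tau_j\ge2\epsilon\pi$ is relevant and at most $4\epsilon\pi$. The upper estimate is therefore at most $4\epsilon\pi$.

The estimates of the middle part differ by at most $\epsilon\pi$. Thus $u_i-\ell_i\le9\epsilon\pi$, and her credit is at least $(1-9\epsilon)d_i\pi$.

Now suppose that an endpoint is doubtful at a relevant level $j$. Then $\tau_j\le2\pi\le2b_i$ and $U_i\le\tau_h\pi\le\tau_h\tau_j/\epsilon\le\tau_{j+2h}$. She satisfies (4), so she contributes $d_i\tau_j\ge\epsilon d_i\pi$ to $w_j((a_j,a_j^+])$. By Lemmas 3 and 4, all such users together pay at most
$$(\eta/\epsilon)\cdot32kH\cdot OPT'=\epsilon\,OPT'.\qquad∎$$

### E. Dynamic Programming

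The full sketch of a block can have $\Theta(BK)$ bits. However, only $O(K)$ of them are needed at any one time.

**Lemma 6.** *An integral matrix of maximum total credit can be found in time $2^{O(K)}$ times a polynomial in the input size.*

*Proof.* Let $J_0$ be a block at a cut depth $d$, and let $\boldsymbol m$ be a vector of $k$ non-negative integers below $\tau_K$. Define $A(J_0,\boldsymbol m)$ as the maximum credit of the users whose homes are $J_0$ or its descendants, over integral prices on $J_0$ with $q_R(J_0)=m_R$ for all $R$. Infeasible entries are $-\infty$. We compute these tables from the deepest blocks upward.

A user whose home has depth in $[d,d^+)$ is affected by an atom of $J_0$ only through that atom's $k$ totals. We therefore scan the stops and atoms of $J_0$ from left to right. At a stop, we choose its link prices. At an atom, we choose its totals and collect its table entry. Each step has $2^{O(K)}$ choices.

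*State.* We store the running totals of $J_0$. For each of the at most $H$ blocks $J$ of depth in $[d,d^+)$ that contain the current position, we also store:

1. the outline of $J$, guessed on entering $J$;
2. the exact totals of the current child, guessed on entering it, and its running totals;
3. all codes of the arms on that child, guessed at the same time;
4. some codes of earlier left arms, as specified below.

*Verification.* By item 2, the exact value $\sigma(x)$ is known at each stop, in both directions. We check it against $j^*$, the pinned positions and the brackets. Totals and their levels are checked when a post or a child is completed. Different values of $n_j$ give disjoint brackets, so, by induction on $j$, only the true codes pass. Guesses that fail a check or cannot be decoded are abandoned.

*Retained codes.* Let $z'$ be the latest post of $J$ that has been scanned. For a post $z\le z'$ and a service, let $M(z,z')$ be the outline's lower estimate of the price of $[z,z']$. We retain a band of the left arm of $z$ exactly when it contains a level $j$ with $\tau_j\ge\epsilon M(z,z')$. This threshold never decreases as $z'$ advances, so a discarded band is never needed again.

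When the right arm of $z'$ has been scanned, the state holds all usable levels of all users with home $J$ and last post $z'$. We collect their credits at that moment.

*Size of the state.* Fix a service and posts $z<z''\le z'$. The left arm of $z''$ lies inside $[z,z']$. If $j$ causes a band of $z$ to be retained, and $j''$ is free in the left arm of $z''$, then (2) and (1) give
$$\tau_j\ge\epsilon M(z,z')\ge\frac{\epsilon}{1+\epsilon}\,\tau_{j''+3h}>\tau_{j''}.$$
So every band retained for $z$ is at least as high as every band retained for $z''$. At most $K/h+B$ bands are therefore retained for each service. With their labels, they take $O(K+Bh)=O(K)$ bits.

Items 1–3 also take $O(K)$ bits. The scan is thus a longest-path computation in an acyclic graph with $2^{O(K)}$ states and transitions per step. Backtracking through the tables recovers the matrix. ∎

We can now state the main theorem.

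**Theorem 1.** *For every fixed network and fixed $\epsilon>0$, under Assumption 1, there is a deterministic $(1+\epsilon)$-approximation pricing scheme for transfers of arbitrary duration. Its running time is $(T\bar p)^{O(1)}$ times a polynomial in the input size, where the exponent depends only on $|E|$ and $\epsilon$. It makes $O(1+\epsilon^{-1}\log\bar p)$ non-adaptive demand queries per user.*

*Proof.* For each offset, compute the matrix of Lemma 6 and divide it by $(1+\epsilon)(1+9\epsilon)$. Return the result that earns the most from the step users.

Consider the offset given by Lemma 2. The rounding argument of Section IV-A also applies to the aligned instance. By Lemma 5, the maximum credit is therefore at least $(1-O(\epsilon))OPT'\ge(1-O(\epsilon))OPT$.

A user's credit is at most $2v_i$, so the exceptional users of Lemma 2 account for at most $2\epsilon\,OPT$ of it. Before the division, every other user with positive credit satisfies
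$$\ell_i\le q_{R_i}(I_i)\le(1+\epsilon)u_i\le(1+\epsilon)(1+9\epsilon)b_i.$$
After the division, she buys her original interval and pays at least a $1-O(\epsilon)$ fraction of her credit. Replacing $\epsilon$ by a small constant multiple of itself proves the ratio. The time bound follows from $K=O(\log(2T\bar p))$. ∎

**Corollary 1.** *On every fixed network, there is a PTAS for step users with unit rates and arbitrary budgets.*

*Proof.* The optimum is at least the largest budget $b_{\max}$. Discarding users with budgets below $\epsilon b_{\max}/N$ loses at most $\epsilon\,OPT$. After rescaling, $\bar p\le N/\epsilon$. ∎

## V. Limits of Pricing on Two Links

We now show that the exponential dependence on the number of price scales is essentially necessary.

**Definition 2.** *A graph with linearly ordered vertices is $d$-monotone if its edges can be oriented and partitioned into $d$ sets, each of which is a strictly increasing partial map on the vertices.*

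We first prove that independent set is hard to approximate on such graphs for a constant $d$. We then embed these graphs in two links. All hidden constants in this section are absolute.

### A. Cyclic Constraint Graphs

A *constraint graph* has a constraint on the labels of the endpoints of each edge. Its *gap* is the least fraction of constraints violated by a labeling. We use four facts from Dinur [13], the first of which builds on [14]. All of these transformations preserve satisfiability.

- **(D1)** 3SAT with $n$ clauses reduces in polynomial time to bounded-degree constraint graphs of size $n\log^{O(1)}n$ over a fixed alphabet. Unsatisfiable formulas give gap $\Omega(1)$.
- **(D2)** Replace each vertex by its half-edges, joined by equality constraints along a constant-degree expander. The result is regular of constant degree, has linear size, and retains a constant fraction of the gap.
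- **(D3)** Suppose that a graph over a fixed alphabet is regular of constant degree, has a loop at each vertex, and has absolute spectral gap $\Omega(1)$. If its gap is $\gamma$, its $t$-th power has gap $\Omega(\sqrt t\min(\gamma,1/t))$. The power has the same vertices, an edge for each walk of length $t$, and an alphabet depending only on $t$.
- **(D4)** Every Boolean circuit has an *assignment tester* over a fixed alphabet. This is a constraint graph whose vertices include the input bits. Accepted inputs extend to satisfying labelings. An input at relative distance $\delta$ from all accepted inputs violates an $\Omega(\delta)$ fraction of the constraints under every extension.

Call a constraint graph *cyclic* if its vertex set is $[m]\times\mathbb Z_M$ and its edges are given as a list of *orbits*
$$\{((j,x),(j',x+s)):x\in\mathbb Z_M\}.$$
Different edges of an orbit may carry different constraints.

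**Lemma 7.** *3SAT with $n$ clauses reduces in polynomial time to cyclic constraint graphs over a fixed alphabet, with $M\le n\log^{O(1)}n$ and with $m$ and the number of orbits at most $\log^{O(1)}n$. The gap is zero for satisfiable formulas and $\Omega(1)$ otherwise.*

*Proof.* Start with (D1), and pad the number of vertices to a power of two, $M$. Split the edges into $O(1)$ matchings, orient them, and extend each to a permutation of $\mathbb Z_M$. A Beneš network realizes each permutation by disjoint paths through $O(\log M)$ layers. Between consecutive layers, it uses only the shifts $0$ and $\pm2^a$ for one value of $a$.

Make each layer a copy of $\mathbb Z_M$, with the original vertices as the common first layer. Put equality constraints on the path edges. Join each last layer to the first layer by the shift $0$, and place the original constraints on those edges. All other edges of these orbits get trivial constraints.

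A violated original constraint forces a violation on its own path or its closing edge. We thus obtain a cyclic graph with $O(\log M)$ orbits, whose gap is $\Omega(1/\log M)$ in the unsatisfiable case. Add trivial orbits so that there are at least $10\ln M$.

It remains to perform a round of gap amplification while keeping the graph cyclic.

*Degree reduction.* Apply (D2), using the same expander and the same numbering of half-edges for all rotations of a vertex.

*Expansion.* We now have $m\ge10\ln M$. Choose shifts $s_1,\dots,s_m$ such that
$$\sum_j\cos(2\pi as_j/M)\le m/2\qquad\text{for all }a\in\mathbb Z_M\setminus\{0\}.$$
Hoeffding's inequality shows that they exist, and conditional expectations find them in polynomial time (see [21]). With trivial constraints, add the edges $(j,x)\sim(j,x+s_j)$ and a copy of one constant-degree expander on each set $[m]\times\{x\}$.

On the Fourier mode $a$, the Laplacian form of the added edges is
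$$\sum_{j\sim j'}|g_j-g_{j'}|^2+\sum_j\big(2-2\cos(2\pi as_j/M)\big)|g_j|^2.$$
Write $g=\bar g+g^\perp$, where $\bar g$ is constant and $g^\perp$ has mean zero. The first sum is $\Omega(\|g^\perp\|^2)$. The second is non-negative, and for $a\ne0$ it is at least $\frac12\|\bar g\|^2-4\|g^\perp\|^2$. Hence the spectral gap is $\Omega(1)$. Adding a constant number of trivial loops at each vertex gives the hypotheses of (D3).

*Powering.* Apply (D3). The rotations of a walk form an orbit.

*Alphabet reduction.* Encode both labels and constraints with one binary code of constant relative distance. Apply (D4) to the circuit that accepts the encodings of the triples $(a,b,C)$ in which $(a,b)$ satisfies $C$. Replace every vertex by a block of bits and every edge by a copy of this tester. In each copy, hardwire the encoding of that edge's constraint.

All copies have the same underlying graph, so the result is cyclic. Decode each vertex block to a nearest label. If the decoded labels violate an edge, the input of its tester is at distance $\Omega(1)$ from every accepted input. This step therefore loses a constant factor that does not depend on $t$.

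For a large constant $t$, a round at least doubles the gap until it reaches a fixed constant. It multiplies the number of orbits by $O(1)$. The lemma follows after $O(\log\log M)$ rounds. ∎

### B. Monotone Graphs

We use the theorem of Bourgain and Yehudayoff [15]. There is a constant $c>0$ such that, for all large $\mu$, one can explicitly construct $O(1)$ strictly increasing partial maps on $[\mu]$ under which every set $X$ with $|X|\le\mu/2$ has at least $(1+c)|X|$ distinct images.

**Lemma 8.** *There are constants $d$ and $\gamma>0$ such that 3SAT with $n$ clauses reduces in polynomial time to a $d$-monotone graph $\Gamma$, given with its order and partition, and an integer $\kappa$. The graph has $O(\kappa)\le n^{1+o(1)}$ vertices. Its independence number $\alpha(\Gamma)$ equals $\kappa$ if the formula is satisfiable, and is at most $(1-\gamma)\kappa$ otherwise.*

*Proof.* Take the graph of Lemma 7, and regard its alphabet as a vector space over $\mathbb F_2$. List its orbits as $(j_c,j_c',s_c)$ for $c\in[\mu]$. Since $m\le\log^{O(1)}n$, there is a constant $r$ for which we can identify the indices $j\in[m]$ with distinct $r$-element subsets of $[\lambda]$, where $\lambda=O(\sqrt{\log n})$.

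Given a table $F$ on $\mathbb Z_M\times\{0,1\}^\lambda$, each $y\in\{0,1\}^\lambda$ defines a labeling
$$z_y(j,x)=\sum_{S\subseteq j}F(x,y\oplus\boldsymbol 1_S). \tag{6}$$
Conversely, for a labeling $z$, the table $F(x,y)=\sum_jz(j,x)\prod_{a\in j}y_a$ gives $z_y=z$ for every $y$. Indeed, summing a multilinear monomial of degree $r$ over the subcube in the directions $j$ gives $1$ for the monomial indexed by $j$, and $0$ for every other one.

We build a constraint system with a variable $F_c(x,y)$ for each triple $(c,x,y)$. Order the triples lexicographically. There are two kinds of constraints.

- The *test* $(c,x,y)$ computes $z_y(j_c,x)$ and $z_y(j_c',x+s_c)$ from $F_c$ by (6). It checks the constraint on the corresponding edge.
- For each expander map $\psi$ on $[\mu]$ that is defined at $c$, an *equality* requires $F_c(x,y)=F_{\psi(c)}(x,y)$.

A satisfiable formula gives a satisfiable system.

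Suppose that the cyclic graph has gap $\gamma_0=\Omega(1)$. Given any assignment, let $F(x,y)$ be a most frequent value among the $F_c(x,y)$. Let $\delta$ be the fraction of variables that disagree with $F$. At each $(x,y)$, every other value is taken by at most half of the copies. Expansion therefore makes an $\Omega(\delta)$ fraction of the equalities fail.

Each of the $2^{r+1}$ reads of a test defines a bijection from tests to variables. Every labeling $z_y$ obtained from $F$ violates at least a $\gamma_0$ fraction of the edges. Hence at least a $\gamma_0-2^{r+1}\delta$ fraction of the tests fail. Whatever $\delta$ is, a constant fraction of all constraints fail.

Next, each read is a union of $O(1)$ increasing partial maps on triples. This is immediate for equalities. For tests, split the triples according to whether the shift of $x$ wraps around, and according to the $r$ bits of $y$ in the subset being read. On one part and for fixed $c$, the read adds constants to $x$ and to the integer represented by $y$. It leaves $c$ unchanged, so it is increasing on that part.

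Let $\kappa$ be the number of constraints. Following [18], give $\Gamma$ a vertex for each constraint and each assignment that satisfies it, and join conflicting vertices. Then $\alpha(\Gamma)$ is the largest number of simultaneously satisfiable constraints.

A vertex is specified by a triple and one of $O(1)$ types, where the type records the kind of constraint, the map $\psi$ if there is one, and the local assignment. Order the vertices by type and then by triple. Between two types, every conflict arises from one read followed by the inverse of another. The conflicts thus split into $O(1)$ increasing partial maps. ∎

### C. Two-Link Case

Consider two links in series, with routes $\{1\}$, $\{2\}$ and $\{1,2\}$. Take $\Gamma$ from Lemma 8. Delete its isolated vertices, which changes $\alpha(\Gamma)$ by a known amount. Call each half-edge a *wire*, and let $W$ be the number of wires.

**Layout:** The horizon is a sequence of *sites*, each consisting of a left slot and a right slot. A site has one *port* on each link. An *arc* joins a port of one site to a port of a later site. Its route is the set of links of these two ports. Its interval runs from the right slot of the earlier site to the left slot of the later site. Every arc has a positive integer *height*, which its ports share.

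**Lemma 9.** *In polynomial time, one can build a layout with $O(W)$ sites and arcs, and heights at most $2W$, with the following properties.*

1. *Each wire is a left-to-right chain of sites joined by arcs, and these chains partition the sites.*
2. *The first sites of the wires of each vertex are consecutive, and consecutive ones are joined by arcs. The last sites of the two wires of each edge are adjacent.*
3. *For an arc of height $\ell$, every other port on its route, at or between its end sites, has height less than $\ell$.*

*Proof.* Classify a wire by the increasing map containing its edge and by whether it is the head or the tail. Name the classes by bit strings of length $\lceil\log_2 2d\rceil$.

Consider two orders of the wires. The first groups them by vertex, in the order of $\Gamma$. The second groups them by edge, with edges ordered by map and then by tail. Since the maps are increasing, the two orders agree within each class.

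A *zone* is a run of consecutive sites. A *stage* processes one bit of the class names. It starts with a zone $Z_1$ that holds all wires in some order. Let $s_0$ and $s_1$ be the subsequences with that bit equal to $0$ and $1$. The zones $Z_2,Z_3,Z_4$ and the next starting zone $Z_1'$ follow from left to right, connected as in Table I.

TABLE I. The arcs of one stage

| Arcs | Link of left port | Link of right port | Order in target zone |
|---|---|---|---|
| $Z_1\to Z_2$ | 2 | 1 | $s_1$ reversed |
| $Z_2\to Z_3$ | 2 | 2 | $s_1$ |
| $Z_1\to Z_4$ | 2 | 2 | $s_0$ reversed |
| $Z_3\cup Z_4\to Z_1'$ | 1 | 1 | $s_0$, then $s_1$ reversed |

The arcs leaving $Z_1$ receive heights $2W,\dots,W+1$ from left to right. In each of the second and fourth rows the arcs are nested, and they receive heights $1,2,\dots$ from the inside outward.

Property 3 holds for the nested arcs, because on their link they enclose only ports of inner arcs. For an arc leaving $Z_1$, only ports of height above $W$ need checking.

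- An arc to $Z_2$ encloses such ports only in $Z_1$ and $Z_2$.
- An arc to $Z_4$ encloses such ports on its route only in $Z_1$ and $Z_4$, since the high ports of $Z_2$ are on link 1.

In both cases these ports belong to arcs that start farther right in $Z_1$, and so they are lower.

After one stage for each bit, the order of the wires depends only on their initial order within each class. Build the stages once from the vertex order and once from the edge order. The two final orders coincide. Place the mirror image of the second construction to the right of the first. Join the two facing zones by nested arcs on link 2, with heights $1,\dots,W$ from the inside outward.

Finally, give height $1$ to the link-1 ports in the leftmost and rightmost zones. In the leftmost zone, join consecutive sites of the same vertex by link-1 arcs of height $1$. These additions preserve Property 3. ∎

**Users:** Let $\nu$ be the number of sites, which we may assume to be large. Put $\rho=\nu^3$, $\bar p=\rho^{2W+1}$ and $\beta=1/20$. We create the following step users. Each has rate equal to her value divided by her budget.

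- A port of height $\ell$ has a user on its link over both slots of its site, with budget $\rho^\ell$ and value $1$.
- Every slot has a *guard* on both links, with budget $1$ and value $1$.
- An arc of height $\ell$ has a user on its route and interval, with budget $\rho^\ell$ and value $1$.
- Each vertex has a user on both links in the left slot of its first site, with budget $1$ and value $\beta$.
- Let an edge end at adjacent sites $s<s'$. It has two users on both links, each of value $\beta$. One covers the right slot of $s$ and the left slot of $s'$, with budget $2$. The other covers the right slot of $s'$, with budget $1$.

Let $Q$ be $3\nu$ plus the number of arcs. Put $L^*=Q+\beta(W/2+\alpha(\Gamma))$.

**Lemma 10.** $(1-1/\nu)L^*\le OPT\le L^*$.

*Proof.* For the lower bound, take a maximum independent set. Call the right slot *heavy* in every site of its vertices' wires, and call the left slot heavy in every other site. In a heavy slot, price a link whose port has height $\ell$ at $(1-1/\nu)\rho^\ell$. In every other slot, price link 1 at $1$ and link 2 at $0$.

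The two ends of an arc are heavy on the same side, so the arc covers the heavy slot of exactly one of its own ports. By Property 3, all its other charges sum to at most $3\nu\rho^{\ell-1}\le\rho^\ell/\nu$.

Therefore all port users and arc users buy, as does one guard per site. So do the vertex users of the independent set. No edge has both of its last sites heavy on the right, so one user of each edge buys. Each of these users pays at least a $1-1/\nu$ fraction of her value, which proves the lower bound.

For the upper bound, fix any prices. The *income* of a site is the revenue from its two port users and its two guards. If both guards buy, the income is at most $2+4/\rho$. If neither buys, it is at most $2$. In every case it is at most $3$.

Call a site *good* if its income exceeds $2.9$. Then exactly one guard buys, and each port user pays more than $0.9$ of her value. Call the slot whose guard does not buy *heavy*. In that slot, a port of height $\ell$ has price greater than $0.9\rho^\ell-1>\max(\rho^\ell/2,2)$.

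Call an arc *good* if its user buys. Suppose that a good arc joins good sites, and that the earlier site is heavy on the right. Then the later site is also heavy on the right. Otherwise the arc would cover two prices, each above half of its budget.

Let $f$ be the number of sites and arcs that are not good. The port users, guards and arc users together pay at most $Q-f/10$.

Let $S$ be the set of vertices whose vertex user buys and whose sites and arcs are all good. Every site and every arc belongs to one vertex, so at most $|S|+f$ vertex users buy. The first site of a vertex in $S$ is heavy on the right, and hence so are all its sites.

For an edge ending at $s<s'$, at most one of its two users buys if $s'$ is good. Neither buys if both endpoints are in $S$. If $e(S)$ counts the edges inside $S$, at most $W/2-e(S)+f$ edge users buy. The revenue is therefore at most
$$Q-f/10+\beta\big(W/2+|S|-e(S)+2f\big)\le L^*,$$
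because $|S|-e(S)\le\alpha(\Gamma)$. ∎

**Theorem 2.** *There is an $\epsilon_0>0$ for which the following hold on two links in series, for single-route step users with budgets and rates given in binary.*

1. *Approximating the optimal revenue within a factor of $1+\epsilon_0$ is NP-hard.*
2. *Under ETH, for every $\delta>0$, no $(1+\epsilon_0)$-approximation runs in time $2^{(\log\bar p)^{1-\delta}}$ times a polynomial in the input size.*

*Proof.* By Lemma 8, the values of $L^*$ for satisfiable and unsatisfiable formulas are separated by at least $\beta\gamma\kappa$. Also $L^*=O(\kappa)$. Lemma 10 turns this into a constant multiplicative gap in revenue.

All numbers have $O(W\log W)$ bits, so the reduction takes polynomial time. Moreover, $\log\bar p=O(W\log W)\le n^{1+o(1)}$. An algorithm as in the second statement would decide 3SAT with $n$ clauses in time $2^{o(n)}$. This contradicts ETH, by the sparsification lemma [22]. ∎

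Under the prices constructed in Lemma 10, every user's unit price lies in $[1,\bar p]$. Theorem 2 therefore also holds when this range is imposed as a constraint.

## VI. Conclusion and Future Work

On a fixed uncapacitated network, near-optimal time-dependent item prices can be computed for transfers of any duration, in time polynomial in the input size and the price range. For unit-rate users this gives a PTAS. With general rates, two links already rule out a polynomial dependence on the logarithm of the price range, unless P = NP.

Our scheme establishes polynomial solvability, but its exponent is too large for direct use. It remains open whether the exponent can be made independent of $\epsilon$, and whether the scheme extends to fixed networks with link capacities.

## References

[1] Z. Zheng, R. Srikant, and G. Chen, "Pricing for revenue maximization in inter-datacenter networks," in *INFOCOM*, 2018.

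[2] S. Jain *et al.*, "B4: Experience with a globally-deployed software defined WAN," in *SIGCOMM*, 2013.

[3] F. Grandoni and T. Rothvoß, "Pricing on paths: A PTAS for the highway problem," in *SODA*, 2011.

[4] V. Guruswami, J. D. Hartline, A. R. Karlin, D. Kempe, C. Kenyon, and F. McSherry, "On profit-maximizing envy-free pricing," in *SODA*, 2005.

[5] K. Elbassioni, R. Raman, S. Ray, and R. Sitters, "On profit-maximizing pricing for the highway and tollbooth problems," in *SAGT*, 2009.

[6] M.-F. Balcan and A. Blum, "Approximation algorithms and online mechanisms for item pricing," *Theory of Computing*, vol. 3, 2007.

[7] K. Elbassioni, R. Sitters, and Y. Zhang, "A quasi-PTAS for profit-maximizing pricing on line graphs," in *ESA*, 2007.

[8] I. Gamzu and D. Segev, "A sublogarithmic approximation for highway and tollbooth pricing," in *ICALP*, 2010.

[9] F. Grandoni and A. Wiese, "Packing cars into narrow roads: PTASs for limited supply highway," in *ESA*, 2019.

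[10] A. Turko and J. Byrka, "Sublogarithmic approximation for tollbooth pricing on a cactus," arXiv:2305.05405, 2023.

[11] V. Jalaparti, I. Bliznets, S. Kandula, B. Lucier, and I. Menache, "Dynamic pricing and traffic engineering for timely inter-datacenter transfers," in *SIGCOMM*, 2016.

[12] B. S. Baker, "Approximation algorithms for NP-complete problems on planar graphs," *Journal of the ACM*, vol. 41, 1994.

[13] I. Dinur, "The PCP theorem by gap amplification," *Journal of the ACM*, vol. 54, 2007.

[14] E. Ben-Sasson and M. Sudan, "Short PCPs with polylog query complexity," *SIAM Journal on Computing*, vol. 38, 2008.

[15] J. Bourgain and A. Yehudayoff, "Expansion in $\mathrm{SL}_2(\mathbb R)$ and monotone expanders," *Geometric and Functional Analysis*, vol. 23, 2013.

[16] A. Polishchuk and D. A. Spielman, "Nearly-linear size holographic proofs," in *STOC*, 1994.

[17] N. Agarwal, K. Chandrasekaran, A. Kolla, and V. Madan, "On the expansion of group-based lifts," *SIAM Journal on Discrete Mathematics*, vol. 33, 2019.

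[18] U. Feige, S. Goldwasser, L. Lovász, S. Safra, and M. Szegedy, "Interactive proofs and the hardness of approximating cliques," *Journal of the ACM*, vol. 43, 1996.

[19] Z. Dvir and A. Wigderson, "Monotone expanders: Constructions and applications," *Theory of Computing*, vol. 6, 2010.

[20] V. Dujmović, A. Sidiropoulos, and D. R. Wood, "Layouts of expander graphs," *Chicago Journal of Theoretical Computer Science*, 2016.

[21] A. Wigderson and D. Xiao, "Derandomizing the Ahlswede–Winter matrix-valued Chernoff bound using pessimistic estimators, and applications," *Theory of Computing*, vol. 4, 2008.

[22] R. Impagliazzo, R. Paturi, and F. Zane, "Which problems have strongly exponential complexity?" *Journal of Computer and System Sciences*, vol. 63, 2001.
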